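\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\err}{\operatorname{err}}

\title{\bf Optimal Gradient and Matrix--Vector Complexity\\ for Multi-stage Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimension-free first-order complexity of $T$-stage stochastic optimization with smooth convex stage costs and linear linking constraints, for every fixed $T\ge2$.
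The accelerated dynamic stochastic primal--dual method of Zhou, Guo, Sun and Deng finds an $\epsilon$-solution with $O(\epsilon^{-(2T-2)})$ scenarios and $O(\epsilon^{-(2T-1)})$ updates, each of which evaluates a gradient and multiplies by a constraint matrix.
We develop a dynamic stochastic sliding (DSS) method that needs only $O(\epsilon^{-(2T-3/2)})$ gradient evaluations, with no increase in the order of scenarios, matrix--vector products or memory.
For three stages, the gradient count falls from $O(\epsilon^{-5})$ to $O(\epsilon^{-9/2})$.
The same bounds hold for smooth nonlinear convex linking constraints, a case left open in that work.
We then prove that every randomized first-order method needs $\Omega(\epsilon^{-(2T-3/2)})$ gradient evaluations and $\Omega(\epsilon^{-(2T-1)})$ matrix--vector products.
For small $\epsilon$, the upper and lower bounds agree at every stage $t\ge 2$ and in all problem constants, up to a factor that depends only on $T$.
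\end{abstract}

\section{Introduction}

The subject of this paper is the multi-stage stochastic optimization problem
\begin{equation}\label{multi}
\min_{\substack{x_1\in X_1\\ h_1(x_1)\le0}} f_1(x_1,\xi_1)+\E_{\xi_2\mid\xi_{[1]}}\Bigg[\min_{\substack{x_2\in X_2\\ h_2(x_2,x_1,\xi_2)\le0}} f_2(x_2,\xi_2)+\cdots+\E_{\xi_T\mid\xi_{[T-1]}}\bigg[\min_{\substack{x_T\in X_T\\ h_T(x_T,x_{T-1},\xi_T)\le0}} f_T(x_T,\xi_T)\bigg]\Bigg].
\end{equation}
The sets $X_t$ are compact and convex, and the costs $f_t$ and the components of $h_t$ are smooth and convex. The datum $\xi_1$ is deterministic, and $\xi_t$ can be sampled conditionally on any history $\xi_{[t-1]}=(\xi_1,\dots,\xi_{t-1})$. The principal case is that of \emph{linear linking constraints}, $h_t=A_tx_t+B_tx_{t-1}-b_t$, with $(A_t,B_t,b_t)$ part of $\xi_t$. We ask how many evaluations of $\nabla f_t$, and how many products with $A_t$ and $A_t^\top$, are needed to find a first-stage decision of accuracy $\epsilon$ when $T$ is fixed and the dimensions are unrestricted.

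Classical approaches to \eqref{multi} include cutting-plane decomposition \cite{PP} and sample average approximation. The complexity theory of the latter \cite{SN,Shapiro} concerns the number of scenarios and leaves aside the work spent on each of them; see \cite{LS} for a survey. Among sampling-based first-order methods, the mirror descent scheme of Zhang and Jaillet \cite{ZJ} makes $O(\epsilon^{-2T})$ oracle calls for fixed $T$. Multilevel Monte Carlo gives much smaller scenario counts for nested expectations of explicit integrands \cite{SHK}, but those results do not cover the general recourse problem \eqref{multi}.

The closest earlier work starts with the dynamic stochastic approximation (DSA) method of Lan and Zhou \cite{LZ}. It solves each stage by a primal--dual method, and it obtains subgradients of the cost-to-go from approximate multipliers of the next stage. For linear linking constraints, it uses $O(\epsilon^{-(2T-2)})$ scenarios and $O(\epsilon^{-(2T-1)})$ proximal steps on the stage costs. Zhou, Guo, Sun and Deng \cite{ZGSD} recently replaced each proximal step by one gradient evaluation. Their A-DSPD method thus uses $O(\epsilon^{-(2T-1)})$ gradients and matrix--vector products, the best dimension-free bounds we are aware of. They name nonlinear convex constraints as an open direction.

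We improve their main theorem and show that the improved bounds are optimal.
\begin{itemize}
\item \textbf{Fewer gradients.} Under the assumptions of \cite{ZGSD}, our dynamic stochastic sliding (DSS) method uses $O(\epsilon^{-(2T-3/2)})$ gradient evaluations, and the other resources keep their order (Theorem~\ref{th:multi}). At each nonterminal stage it saves a factor $\epsilon^{-3/2}$ in gradients and a factor $\epsilon^{-1}$ in products.
\item \textbf{A larger problem class.} The same rates hold for nonlinear convex linking constraints. No lower bound on $\|A_t\|$ and no bound on $\|\nabla f_t\|$ is needed, and the error has an exponential tail bound.
\item \textbf{Matching lower bounds.} Already for linear constraints, no randomized method can improve the order of either count at any stage $t\ge2$ (Theorem~\ref{th:lower}). In particular, the update count $\epsilon^{-(2T-1)}$ of DSA and A-DSPD cannot be lowered by any method whose updates use $O(1)$ products. Warm starts, multilevel estimators and reuse of information across scenarios do not change these worst-case orders.
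\end{itemize}
Table~\ref{tab} displays the three-stage case.

\begin{table}[htbp]
\centering
\caption{Orders of the total work at each stage for $T=3$. The first-stage counts of DSS are the classical single-stage rates.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
&\multicolumn{3}{c}{\bf Gradient evaluations}&\multicolumn{3}{c}{\bf Products with $A_t$, $A_t^\top$}\\
{\bf Stage}&A-DSPD&DSS&Lower bound&A-DSPD&DSS&Lower bound\\
\midrule
Third&$\epsilon^{-5}$&$\epsilon^{-9/2}$&$\epsilon^{-9/2}$&$\epsilon^{-5}$&$\epsilon^{-5}$&$\epsilon^{-5}$\\
Second&$\epsilon^{-4}$&$\epsilon^{-5/2}$&$\epsilon^{-5/2}$&$\epsilon^{-4}$&$\epsilon^{-3}$&$\epsilon^{-3}$\\
First&$\epsilon^{-2}$&$\epsilon^{-1/2}$&--&$\epsilon^{-2}$&$\epsilon^{-1}$&--\\
\bottomrule
\end{tabular}
\end{table}

DSS keeps the recursion of \cite{LZ} and changes the stage solver. Calling different oracles at different frequencies is Lan's sliding idea \cite{Lan}. It was developed for bilinear terms in \cite{LO,LLZ}, for linearized function constraints by Zhang and Lan \cite{ZL}, and for several nested levels in, among others, \cite{NG}. Our solver combines these ideas with an extragradient dual step \cite{Nem}. The recursion requires two further properties, which we establish: the solver tolerates biased subgradients, and it returns a bounded approximate subgradient of its own optimal value.

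The main new construction is the lower bound. Known lower bounds for single-stage problems \cite{NY,OX} and finite sums \cite{WS} do not show that the cost of one subproblem must be multiplied by the number of scenarios. We hide a sign at each leaf of a scenario tree, as the determinant of a random orthogonal matrix. Each intermediate stage decodes a sign from those of its children, through a secret-sharing scheme built from a random linear code \cite{Massey,CCGHV}. Rotational invariance has been used for matrix--vector lower bounds in \cite{BHSW,DEM,Shamir}, and Childs \cite{Childs} proves that the sign of a determinant is hard to compute even with quantum queries. Our step is to turn such a sign into the slope of a recourse function and to carry it through all stages.

\paragraph{Outline of the paper.}
Section~\ref{sec:three} develops the stage solver and treats three stages. Section~\ref{sec:multi} gives the bounds for general $T$. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes. Two standard lemmas are proved in the appendix.

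\subsection{Notation and Preliminaries}
Vector norms are Euclidean and matrix norms are operator norms. We write $\Pi_C$ for the projection onto $C$. The positive part $[\cdot]_+$, absolute values and inequalities of vectors are componentwise. A differentiable convex function $f$ is \emph{$L$-smooth} on $X$ if $f(x')\le f(x)+\ip{\nabla f(x),x'-x}+\frac L2\|x'-x\|^2$ for $x,x'\in X$. As usual, the data are measurable, the expectations in \eqref{multi} are finite, and a common null set of histories is discarded.

If $s$ minimizes $\ip{g,\cdot}+\sum_l\frac{\lambda_l}2\|\cdot-c_l\|^2$ over a convex set $C$, with $\lambda_l\ge0$, its optimality condition can be written as
\begin{equation}\label{threepoint}
\ip{g,s-x}\le\sum_l\frac{\lambda_l}2\big(\|x-c_l\|^2-\|x-s\|^2-\|s-c_l\|^2\big)\qquad\forall x\in C.
\end{equation}

\section{The DSS Algorithm for the Three-Stage Problem}\label{sec:three}

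We formulate the stage subproblems, analyze a sliding method for one of them, and then assemble three stages. The tools are stated for arbitrary $T$ so that Section~\ref{sec:multi} can reuse them.

\subsection{Reformulation of the Problem}

Put $v_{T+1}=0$ and $X_0=\{0\}$. For $u\in X_{t-1}$ define
\begin{equation}\label{value}
\begin{aligned}
V_t(u,\xi_{[t]})&=\min\{f_t(x,\xi_t)+v_{t+1}(x,\xi_{[t]}):\ x\in X_t,\ h_t(x,u,\xi_t)\le0\},\\
v_t(u,\xi_{[t-1]})&=\E_{\xi_t\mid\xi_{[t-1]}}[V_t(u,\xi_{[t]})].
\end{aligned}
\end{equation}
A fixed history is omitted from the notation. Let $F=f_1+v_2$ and $F^*=V_1$, and put
\[
\err(x)=\max\{|F(x)-F^*|,\ \|[h_1(x)]_+\|\}.
\]
Following \cite{ZGSD}, a random $\hat x\in X_1$ is an \emph{$\epsilon$-solution} if both terms of this maximum have expectation at most $\epsilon$.

\begin{assu}\label{ass}
For each $t$ there are positive constants $\Omega_t,L_{f_t},\bar a_t,L_{B_t},Y_t$ and a constant $L_{h_t}\ge0$ such that the following hold for every history.
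\begin{itemize}
\item[\rm(i)] $X_t$ has diameter at most $\Omega_t$, and $f_t$ is convex and $L_{f_t}$-smooth on $X_t$.
\item[\rm(ii)] The components of $h_t$ are differentiable and jointly convex in $(x,u)$ on $X_t\times X_{t-1}$. The Jacobians satisfy $\|\nabla_xh_t\|\le\bar a_t$ and $\|\nabla_uh_t\|\le L_{B_t}$, and $\nabla_xh_t$ is $L_{h_t}$-Lipschitz in $x$.
\item[\rm(iii)] For each $u\in X_{t-1}$, the problem in \eqref{value} is feasible, and some $y^*\ge0$ with $\|y^*\|\le Y_t$ satisfies
\[
V_t(u)=\min_{x\in X_t}\{f_t(x)+v_{t+1}(x)+\ip{y^*,h_t(x,u)}\}.
\]
\end{itemize}
\end{assu}
The assumptions of \cite{ZGSD} imply Assumption~\ref{ass} with $L_{h_t}=0$. We set $M_t=L_{B_t}Y_t$ for $2\le t\le T$, and $M_{T+1}=0$.

\begin{lemma}\label{le:value}
For all $x\in X_t$ and $u\in X_{t-1}$,
\begin{equation}\label{penalty}
V_t(u)\le f_t(x)+v_{t+1}(x)+Y_t\|[h_t(x,u)]_+\|.
\end{equation}
For $t\ge2$, the functions $V_t$ and $v_t$ are convex and $M_t$-Lipschitz on $X_{t-1}$.
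\end{lemma}
\begin{proof}
Inequality \eqref{penalty} follows from (iii), because $\ip{y^*,h_t}\le Y_t\|[h_t]_+\|$. Convexity follows by backward induction, since partial minimization and expectation preserve it. If $x$ is optimal for $u'$, then $\|[h_t(x,u)]_+\|\le\|h_t(x,u)-h_t(x,u')\|\le L_{B_t}\|u-u'\|$. Hence \eqref{penalty} gives $V_t(u)\le V_t(u')+M_t\|u-u'\|$, and this bound passes to $v_t$.
\end{proof}

We use a bounded version of the stochastic approximate subgradients of \cite{LZ}.
\begin{definition}
An \emph{$(\epsilon',M)$-oracle} for a convex function $v$ on $X$ answers a query $x\in X$ with a random vector $G$ such that $\|G\|\le M$. The mean $g$ of $G$, conditional on everything preceding the answer, satisfies $v(x')\ge v(x)+\ip{g,x'-x}-\epsilon'$ for all $x'\in X$.
\end{definition}

\subsection{The iSPDS Method}

Dropping the stage index, consider
\begin{equation}\label{generic}
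V(u)=\min\{f(x)+v(x):\ x\in X,\ h(x,u)\le0\},
\end{equation}
where $v$ is convex, $M$-Lipschitz, and accessed through an $(\epsilon',M)$-oracle. Fix $R\ge Y$ and put
\[
\mathcal Y=\{y\ge0:\|y\|\le R\},\qquad L=L_f+RL_h,\qquad \mathcal L(x,y)=f(x)+v(x)+\ip{y,h(x,u)}.
\]

\subsubsection{Algorithmic Scheme}

The inexact stochastic primal--dual sliding (iSPDS) method is given in Algorithm~\ref{alg:inner}. It runs $K$ epochs with one gradient evaluation each. An epoch contains $J$ dual steps, and a dual step contains $I$ oracle calls. With $N=KJI$, the parameters are
\begin{equation}\label{param}
\alpha_k=\frac2{k+1},\quad \Gamma_k=\frac{k(k+1)}2,\quad p=2L,\quad q=\frac{K\bar aR}{\Omega},\quad r=\frac{KM\sqrt N}{\Omega},\quad \tau=\frac{R}{K\bar a\Omega}.
\end{equation}
Indices run consecutively through the blocks $\mathcal J_k=\{(k-1)J+1,\dots,kJ\}$ and $\mathcal I_j=\{(j-1)I+1,\dots,jI\}$.

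\begin{algorithm}[htbp]
\caption{iSPDS Method for Problem \eqref{generic}}\label{alg:inner}
\begin{algorithmic}
\Require $u$, budgets $K,J,I$, a point $\tilde x^0=x^0=z^0=s^0\in X$, and $\hat y^0=0$
\For{$k=1,\dots,K$}
\State $w^k=(1-\alpha_k)\tilde x^{k-1}+\alpha_kx^{k-1}$; evaluate $\nabla f(w^k)$
\State $A^k=\nabla_xh(w^k,u)$, \ $B^k=\nabla_uh(w^k,u)$, \ $\ell_k(\cdot)=h(w^k,u)+A^k(\cdot-w^k)$
\For{$j\in\mathcal J_k$}
\State $y^j=\Pi_{\mathcal Y}(\hat y^{j-1}+\tau k\,\ell_k(z^{j-1}))$, \quad $\pi^j=\nabla f(w^k)+(A^k)^\top y^j$
\For{$i\in\mathcal I_j$}
\State Query the oracle at $s^{i-1}$ to obtain $G^i$
\State $s^i=\arg\min_{s\in X}\big\{k\ip{\pi^j+G^i,s}+\frac p2\|s-x^{k-1}\|^2+\frac q2\|s-z^{j-1}\|^2+\frac r2\|s-s^{i-1}\|^2\big\}$
\EndFor
\State $z^j=I^{-1}\sum_{i\in\mathcal I_j}s^i$, \quad $\hat y^j=\Pi_{\mathcal Y}(\hat y^{j-1}+\tau k\,\ell_k(z^j))$
\EndFor
\State $(x^k,\bar y^k)=J^{-1}\sum_{j\in\mathcal J_k}(z^j,y^j)$, \quad $\tilde x^k=(1-\alpha_k)\tilde x^{k-1}+\alpha_kx^k$
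\EndFor
\Ensure $\tilde x^K$ and $\tilde G=\Gamma_K^{-1}\sum_{k=1}^Kk\,(B^k)^\top\bar y^k$
\end{algorithmic}
\end{algorithm}

Each $s^i$ is one projection onto $X$. A run evaluates the derivatives of $f$ and $h$ at $K$ points, makes at most $3KJ$ products with the matrices $A^k$ or their transposes, and calls the oracle $N$ times. Forming $\tilde G$ takes $K$ further products. For linear constraints, $\ell_k(x)=Ax+Bu-b$, and the whole run needs just two products with $B$ or $B^\top$. All averages can be accumulated in place.

\subsubsection{One-Epoch Recursion}

Let $g^i$ be the conditional mean of $G^i$. For $x\in X$ and $y\in\mathcal Y$ define
\begin{align*}
\Psi_k&=\frac p2\|x-x^k\|^2+\frac q{2J}\|x-z^{kJ}\|^2+\frac r{2JI}\|x-s^{kJI}\|^2,\qquad \Upsilon_k=\frac1{2\tau J}\|y-\hat y^{kJ}\|^2,\\
\Lambda_k&=\epsilon'+\frac{2M\Omega}{\sqrt N}+\frac1{JI}\sum_{j\in\mathcal J_k}\sum_{i\in\mathcal I_j}\ip{g^i-G^i,s^{i-1}-x}.
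\end{align*}

\begin{pro}\label{pr:epoch}
For $1\le k\le K$, $x\in X$ and $y\in\mathcal Y$,
\begin{equation}\label{epoch}
\begin{aligned}
\Gamma_k\mathcal L(\tilde x^k,y)-\Gamma_{k-1}\mathcal L(\tilde x^{k-1},y)\le{}& k\big[f(x)+v(x)+\ip{\bar y^k,\ell_k(x)}+\Lambda_k\big]\\
&+\Psi_{k-1}-\Psi_k+\Upsilon_{k-1}-\Upsilon_k .
\end{aligned}
\end{equation}
\end{pro}
\begin{proof}
\emph{Primal steps.} By Lipschitz continuity, the oracle property and $\|G^i\|\le M$,
\begin{align*}
v(s^i)-v(x)&\le M\|s^i-s^{i-1}\|+\ip{g^i,s^{i-1}-x}+\epsilon'\\
&\le\ip{G^i,s^i-x}+2M\|s^i-s^{i-1}\|+\ip{g^i-G^i,s^{i-1}-x}+\epsilon'.
\end{align*}
Multiply by $k$ and add \eqref{threepoint} for the update of $s^i$. For $M>0$ we have
\[
2kM\|s^i-s^{i-1}\|-\frac r2\|s^i-s^{i-1}\|^2\le\frac{2k^2M^2}r\le\frac{2kM\Omega}{\sqrt N},
\]
and for $M=0$ the first and last expressions vanish. Now average over $i\in\mathcal I_j$ and $j\in\mathcal J_k$. Apply Jensen's inequality to the terms with coefficient $q$ within each $\mathcal I_j$, and to $v$ and the terms with coefficient $p$ over the whole epoch. After telescoping,
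\begin{equation}\label{primal}
\begin{aligned}
&\frac kJ\sum_{j\in\mathcal J_k}\ip{\pi^j,z^j-x}+k[v(x^k)-v(x)]\\
&\qquad\le\Psi_{k-1}-\Psi_k-L\|x^k-x^{k-1}\|^2-\frac q{2J}\sum_{j\in\mathcal J_k}\|z^j-z^{j-1}\|^2+k\Lambda_k.
\end{aligned}
\end{equation}

\emph{Dual steps.} Inequality \eqref{threepoint} for the two projections, and Young's inequality, give
\begin{align*}
2\tau k\ip{\ell_k(z^j),y-\hat y^j}&\le\|y-\hat y^{j-1}\|^2-\|y-\hat y^j\|^2-\|\hat y^j-\hat y^{j-1}\|^2,\\
2\tau k\ip{\ell_k(z^{j-1}),\hat y^j-y^j}&\le\|\hat y^j-\hat y^{j-1}\|^2-\|\hat y^j-y^j\|^2,\\
2\tau k\ip{\ell_k(z^j)-\ell_k(z^{j-1}),\hat y^j-y^j}&\le\tau^2K^2\bar a^2\|z^j-z^{j-1}\|^2+\|\hat y^j-y^j\|^2.
\end{align*}
Add these, divide by $2\tau$, and average over $j$. Since $\tau K^2\bar a^2=q$,
\begin{equation}\label{dual}
\frac kJ\sum_{j\in\mathcal J_k}\ip{\ell_k(z^j),y-y^j}\le\Upsilon_{k-1}-\Upsilon_k+\frac q{2J}\sum_{j\in\mathcal J_k}\|z^j-z^{j-1}\|^2.
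\end{equation}
We have $\ip{\pi^j,z^j-x}=\ip{\nabla f(w^k),z^j-x}+\ip{y^j,\ell_k(z^j)-\ell_k(x)}$. The sum of \eqref{primal} and \eqref{dual} therefore reads
\begin{equation}\label{both}
\begin{aligned}
&k\big[\ip{\nabla f(w^k),x^k-x}+\ip{y,\ell_k(x^k)}+v(x^k)\big]+L\|x^k-x^{k-1}\|^2\\
&\qquad\le k\big[v(x)+\ip{\bar y^k,\ell_k(x)}+\Lambda_k\big]+\Psi_{k-1}-\Psi_k+\Upsilon_{k-1}-\Upsilon_k.
\end{aligned}
\end{equation}

\emph{Acceleration.} The function $\phi=f+\ip{y,h(\cdot,u)}$ is convex and $L$-smooth. Also $\tilde x^k-w^k=\alpha_k(x^k-x^{k-1})$, $\Gamma_k\alpha_k=k$, $\Gamma_k(1-\alpha_k)=\Gamma_{k-1}$ and $\Gamma_k\alpha_k^2\le2$. Hence
\begin{align*}
\Gamma_k\phi(\tilde x^k)&\le\Gamma_{k-1}\phi(\tilde x^{k-1})+k\big[\phi(w^k)+\ip{\nabla\phi(w^k),x^k-w^k}\big]+L\|x^k-x^{k-1}\|^2\\
&\le\Gamma_{k-1}\phi(\tilde x^{k-1})+k\big[f(x)+\ip{\nabla f(w^k),x^k-x}+\ip{y,\ell_k(x^k)}\big]+L\|x^k-x^{k-1}\|^2.
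\end{align*}
Adding $\Gamma_kv(\tilde x^k)\le\Gamma_{k-1}v(\tilde x^{k-1})+kv(x^k)$ and using \eqref{both} proves \eqref{epoch}.
\end{proof}

\subsubsection{Finite-Sample Guarantee}

A single inequality controls optimality, feasibility and the quality of $\tilde G$.

\begin{theorem}\label{th:inner}
The output of Algorithm~\ref{alg:inner} satisfies $\|\tilde G\|\le L_BR$. For every fixed predecessor decision $u'$,
\begin{equation}\label{certificate}
f(\tilde x^K)+v(\tilde x^K)+R\|[h(\tilde x^K,u)]_+\|+\ip{\tilde G,u'-u}\le V(u')+\epsilon'+\mathcal E+Z,
\end{equation}
where
\begin{equation}\label{rate}
\mathcal E=\frac{2L\Omega^2}{K^2}+\frac{2\bar aR\Omega}{KJ}+\frac{3M\Omega}{\sqrt N},
\end{equation}
and $Z=Z(u')$ is a sum of $N$ martingale differences, each of absolute value at most $4M\Omega/N$.
\end{theorem}
\begin{proof}
The vector $\tilde G$ is a convex combination of vectors of norm at most $L_BR$. Let $x$ be optimal for $V(u')$. Joint convexity gives $\ell_k(x)+B^k(u'-u)\le h(x,u')\le0$. As $\bar y^k\ge0$,
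\[
\Gamma_K^{-1}\sum_{k=1}^Kk\ip{\bar y^k,\ell_k(x)}\le-\ip{\tilde G,u'-u}.
\]
From \eqref{param} and $\Gamma_K\ge K^2/2$ we obtain, for every $y\in\mathcal Y$,
\[
\frac{\Psi_0+\Upsilon_0}{\Gamma_K}\le\frac2{K^2}\Big(L\Omega^2+\frac{K\bar aR\Omega}{J}+\frac{KM\Omega\sqrt N}{2JI}\Big)=\mathcal E-\frac{2M\Omega}{\sqrt N}.
\]
Define $Z$ by $\Gamma_K^{-1}\sum_kk\Lambda_k=\epsilon'+2M\Omega/\sqrt N+Z$. Its $i$-th term is $k\ip{g^i-G^i,s^{i-1}-x}/(\Gamma_KJI)$, which has conditional mean zero and absolute value at most $4M\Omega/N$. Sum \eqref{epoch} over $k$, divide by $\Gamma_K$, insert these bounds, and maximize $\mathcal L(\tilde x^K,y)$ over $y\in\mathcal Y$. This gives \eqref{certificate}.
\end{proof}

\subsection{Convergence Analysis of DSS}

Set $R_1=Y_1+\max\{1,Y_1\}$ and $R_t=Y_t$ for $t\ge2$, and let $L_t=L_{f_t}+R_tL_{h_t}$. For a target accuracy $\epsilon$, stage $t$ uses the budgets
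\begin{equation}\label{budget}
K_t=\Big\lceil\Omega_t\sqrt{\frac{6TL_t}{\epsilon}}\Big\rceil,\qquad
J_t=\Big\lceil\frac{6T\bar a_tR_t\Omega_t}{K_t\epsilon}\Big\rceil,\qquad
I_t=\max\Big\{1,\Big\lceil\frac{(9TM_{t+1}\Omega_t)^2}{K_tJ_t\epsilon^2}\Big\rceil\Big\}.
\end{equation}
Put $N_t=K_tJ_tI_t$. Each term of \eqref{rate} is at most $\epsilon/(3T)$, so $\mathcal E\le\epsilon/T$ at every stage. Moreover,
\begin{equation}\label{counts}
K_tJ_t\le K_t+6T\bar a_tR_t\Omega_t/\epsilon,\qquad N_t\le K_tJ_t+(9TM_{t+1}\Omega_t/\epsilon)^2.
\end{equation}

\begin{algorithm}[htbp]
\caption{DSS Algorithm for Problem \eqref{multi}}\label{alg:dss}
\begin{algorithmic}
\Procedure{DSS}{$t,u,\xi_{[t]}$}
\State Run iSPDS on \eqref{value} from a fixed point of $X_t$, with $R=R_t$, $M=M_{t+1}$ and budgets \eqref{budget}.
\State If $t=T$, answer every oracle query with $0$.
\State If $t<T$, answer a query $s$ by drawing a fresh $\xi_{t+1}$ given $\xi_{[t]}$
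\State \qquad and taking the output $\tilde G$ of \textsc{DSS}$(t+1,s,\xi_{[t+1]})$.
\State \Return the output $(\tilde x^{K_t},\tilde G)$ of iSPDS
\EndProcedure
\Ensure the primal output $\hat x$ of \textsc{DSS}$(1,0,\xi_1)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:stage}
Suppose that, for every history, the stage-$t$ call receives an $(\epsilon',M_{t+1})$-oracle for $v_{t+1}$.
\begin{itemize}
\item[\rm(a)] If $t\ge2$, sampling $\xi_t$ and returning $\tilde G$ is an $(\epsilon'+\epsilon/T,M_t)$-oracle for $v_t$.
\item[\rm(b)] If $t=1$, then $\err(\hat x)\le\epsilon'+\epsilon/T+Z$, with $Z$ as in Theorem~\ref{th:inner}.
\end{itemize}
\end{lemma}
\begin{proof}
Lemma~\ref{le:value} shows that Theorem~\ref{th:inner} applies. For (a), we have $\|\tilde G\|\le L_{B_t}Y_t=M_t$. By \eqref{penalty} and \eqref{certificate},
\[
V_t(u,\xi_{[t]})+\ip{\tilde G,u'-u}\le V_t(u',\xi_{[t]})+\epsilon'+\epsilon/T+Z.
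\]
Take the expectation over the run, and then over $\xi_t$ given $\xi_{[t-1]}$.

For (b), write $e=F(\hat x)-F^*$ and $\rho=\|[h_1(\hat x)]_+\|$. By \eqref{penalty}, $e\ge-Y_1\rho$. Thus $e+R_1\rho\ge\max\{1,Y_1\}\rho\ge\max\{\rho,-e\}$, and clearly $e+R_1\rho\ge e$. So $\err(\hat x)\le e+R_1\rho$, which \eqref{certificate} bounds with $u'=u=0$.
\end{proof}

\begin{theorem}\label{th:three}
Let $T=3$ and let Assumption~\ref{ass} hold. Then DSS returns an $\epsilon$-solution with $O(\epsilon^{-4})$ scenarios, $O(\epsilon^{-9/2})$ gradient evaluations, and $O(\epsilon^{-5})$ matrix--vector products and projections.
\end{theorem}
\begin{proof}
The zero vector is a $(0,0)$-oracle for $v_4=0$. Lemma~\ref{le:stage}(a) yields an $(\epsilon/3,M_3)$-oracle for $v_3$, and then a $(2\epsilon/3,M_2)$-oracle for $v_2$. Part (b) gives $\E[\err(\hat x)]\le\epsilon$. By \eqref{budget} and \eqref{counts}, $K_t=O(\epsilon^{-1/2})$, $K_tJ_t=O(\epsilon^{-1})$, $N_1,N_2=O(\epsilon^{-2})$ and $N_3=O(\epsilon^{-1})$. The three stages are called $1$, $N_1$ and $N_1N_2$ times, which gives the counts.
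\end{proof}

\section{The DSS Algorithm for the Multi-stage Problem}\label{sec:multi}

For general $T$ we keep track of the problem constants, since the lower bounds will match them. Define $P_1=1$ and
\begin{equation}\label{Pt}
P_t=\prod_{s=1}^{t-1}\Big(\frac{L_{B_{s+1}}Y_{s+1}\Omega_s}{\epsilon}\Big)^2,\qquad 2\le t\le T.
\end{equation}

\begin{theorem}\label{th:multi}
Let $T\ge2$ and let Assumption~\ref{ass} hold.
\begin{itemize}
\item[\rm(a)] The output of DSS satisfies $\E[\err(\hat x)]\le\epsilon$ and
\[
\Prob\{\err(\hat x)>2\epsilon\}\le\exp\big(-N_1\epsilon^2/(32M_2^2\Omega_1^2)\big).
\]
\item[\rm(b)] Let $\epsilon$ be below a threshold that depends only on $T$ and the constants of Assumption~\ref{ass}. Then DSS solves at most $(10T)^{2(t-1)}P_t$ subproblems of stage $t$. Each of them uses at most
\[
3\sqrt{TL_t\Omega_t^2/\epsilon}\ \text{ gradient evaluations}\qquad\text{and}\qquad 20T\bar a_tR_t\Omega_t/\epsilon\ \text{ products}
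\]
with $\nabla_xh_t$ or its transpose.
\end{itemize}
For fixed $T$, the totals are $O(\epsilon^{-(2T-2)})$ scenarios, $O(\epsilon^{-(2T-3/2)})$ gradient evaluations, and $O(\epsilon^{-(2T-1)})$ products and projections. The method stores the data of one scenario path and a constant number of vectors per stage.
\end{theorem}
\begin{proof}
By backward induction with Lemma~\ref{le:stage}(a), stage $t\ge2$ provides a $((T-t+1)\epsilon/T,M_t)$-oracle for $v_t$. Lemma~\ref{le:stage}(b) then gives $\err(\hat x)\le\epsilon+Z$. Since $\E Z=0$, the first claim of (a) follows. The second is the Azuma--Hoeffding inequality for $N_1$ increments bounded by $4M_2\Omega_1/N_1$.

Stage $t$ is called $N_1\cdots N_{t-1}$ times. For small $\epsilon$, \eqref{budget} and \eqref{counts} give $N_s\le(10TM_{s+1}\Omega_s/\epsilon)^2$ for $s<T$, together with $K_t\le3\Omega_t\sqrt{TL_t/\epsilon}$ and $3K_tJ_t\le20T\bar a_tR_t\Omega_t/\epsilon$. This proves (b). The totals follow by summing over $t$, using $N_T=K_TJ_T$. At most one call per stage is active at any time.
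\end{proof}

\begin{remark}
Multiplying $I_1$ by $\lceil\ln(1/\beta)\rceil$ makes the failure probability in (a) at most $\beta$. The oracle bounds $M_t=L_{B_t}Y_t$ are explicit, whereas those of \cite{ZGSD} are defined recursively and involve a lower bound on $\|A_t\|$. This comes from confining the dual iterates to a ball. DSS needs $Y_t$ as an input for this purpose, as A-DSPD does for its iteration budgets.
\end{remark}

\section{Lower Complexity Bounds}\label{sec:lower}

We first state the lower bounds. We then give two ways of hiding a sign, build instances from them, and analyze these instances backward from the last stage. The letters $p,q,r,s,z,w$ have new meanings in this section.

\subsection{Oracle Model and Main Result}

Fix $T\ge2$ and positive constants $\Omega_t,L_{f_t},\bar a_t,L_{B_t},Y_t$. Let $\mathcal P$ be the class of problems \eqref{multi}, in any dimensions, that have linear linking constraints and satisfy Assumption~\ref{ass} with these constants.

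A \emph{first-order method} knows the constants and the sets $X_t$. It may sample a successor of any history it has generated, and it sees $B_t$ and $b_t$. At any generated history it may make a \emph{gradient query} $x\mapsto(f_t(x),\nabla f_t(x))$, or a \emph{product query} $x\mapsto A_tx$ or $y\mapsto A_t^\top y$. Its queries and its output in $X_1$ are arbitrary measurable functions of earlier answers and a random seed. Computation and memory are unrestricted.

\begin{theorem}\label{th:lower}
There are $c_T>0$, depending only on $T$, and $\epsilon_0>0$, depending also on the constants, with the following property. Let $\epsilon\le\epsilon_0$ and $2\le t\le T$, and suppose that a first-order method returns an $\epsilon$-solution of every problem in $\mathcal P$.
\begin{itemize}
\item[\rm(a)] On some problem in $\mathcal P$, its expected number of stage-$t$ gradient queries is at least
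\[
c_T\,P_t\sqrt{L_{f_t}\Omega_t^2/\epsilon}.
\]
\item[\rm(b)] On some problem in $\mathcal P$, its expected number of stage-$t$ product queries is at least
\[
c_T\,P_t\,\bar a_tY_t\Omega_t/\epsilon.
\]
\end{itemize}
Part (a) holds even if the method is given the scenario tree and all data except the stage-$t$ costs. Part (b) holds even if it is given the tree and all data except the matrices $A_t$.
\end{theorem}

For linear constraints and $t\ge2$ we have $L_t=L_{f_t}$ and $R_t=Y_t$. The bounds therefore match Theorem~\ref{th:multi}(b) up to a factor that depends only on $T$.

\subsection{Two Ways of Hiding a Sign}

Let $n\ge3$ be odd and $\sigma\in\{\pm1\}$. Denote by $\mathcal H_\sigma$ the law of $U=\operatorname{diag}(\sigma,1,\dots,1)Q$, where $Q$ is Haar distributed on $SO(n)$. This is the uniform law on orthogonal matrices of determinant $\sigma$. The next lemma adapts the usual conditioning argument for Haar matrices (see, e.g., \cite{DEM,Shamir}) and is proved in Appendix~\ref{app:haar}.

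\begin{lemma}\label{le:haar}
Let $U\sim\mathcal H_\sigma$ be accessed through adaptively chosen products $Uy$ and $U^\top y$. For each of the first $n-1$ products, the conditional law of the answer, given the current query and all earlier queries and answers, does not depend on $\sigma$.
\end{lemma}

A convex program can nevertheless recover $\sigma$. For $0<\eta<1$, put
\[
\kappa=\frac\eta{\sqrt n},\qquad \mathcal Z=\{z\in\R^n:\|z\|\le1,\ z_1=\kappa\},\qquad r_U(z,q)=Uz-(\kappa q,z_2,\dots,z_n)^\top.
\]
The linear map $r_U:\R^{n+1}\to\R^n$ has norm at most $2$. Also $\|r_U(z,q)\|\le2$ on $\mathcal Z\times[-1,1]$, because both of its terms have norm at most $1$ there.

\begin{lemma}\label{le:wire}
With probability at least $1-\eta$, a matrix $U\sim\mathcal H_\sigma$ satisfies
\begin{equation}\label{good}
\min_{z\in\mathcal Z}\|r_U(z,\sigma)\|=0\qquad\text{and}\qquad\min_{z\in\mathcal Z}\|r_U(z,q)\|\ge\kappa^2|q-\sigma|\quad\forall q\in\R.
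\end{equation}
\end{lemma}
\begin{proof}
Since $n$ is odd, $Q$ has eigenvalue $1$. Draw $w$ uniformly from the unit vectors fixed by $Q$. The Haar law is invariant under conjugation, so $w$ is uniform on the unit sphere of $\R^n$. The density of $w_1$ is at most $\Gamma(n/2)/(\sqrt\pi\,\Gamma((n-1)/2))\le\sqrt{n/(2\pi)}$. Hence $\Prob\{|w_1|<\kappa\}\le\eta$.

Suppose $|w_1|\ge\kappa$. We have $Uw=(\sigma w_1,w_2,\dots,w_n)^\top$. The point $z=\kappa w/w_1$ lies in $\mathcal Z$ and satisfies $r_U(z,\sigma)=0$. For arbitrary $z\in\mathcal Z$ and $q$,
\[
\ip{Uw,r_U(z,q)}=\ip{w,z}-\sigma w_1\kappa q-\sum_{i\ge2}w_iz_i=\kappa w_1(1-\sigma q).
\]
As $\|Uw\|=1$, the second claim follows.
\end{proof}

The second device spreads one sign over $d$ signs. The secret sign survives corruption of a small fraction of them, yet a small fraction reveals nothing about it. This is the standard construction from random linear codes \cite{Massey,CCGHV}; Appendix~\ref{app:code} gives a proof. From now on $\delta=1/10$, and sign vectors are multiplied componentwise.

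\begin{lemma}\label{le:code}
For every $d\ge50$ there is a subgroup $\mathcal C$ of $\{\pm1\}^d\times\{\pm1\}$ with two properties.
\begin{itemize}
\item[\rm(a)] If $(c,-1)\in\mathcal C$, then at least $\delta d$ entries of $c$ equal $-1$.
\item[\rm(b)] For every set of at most $\delta d$ indices, some $(c,-1)\in\mathcal C$ has $c_j=1$ at all these indices.
\end{itemize}
\end{lemma}

\subsection{Construction of the Hard Instances}

It suffices to treat $t=T$. For $t<T$ we use the $t$-stage construction and append stages with $X=\{0\}$, zero cost and the constraint $0\le0$. Set
\begin{equation}\label{lbparam}
\gamma=\delta^{T-2},\quad \eta=\frac\gamma{4(T+3)},\quad a=\frac{4\epsilon}\gamma,\quad \omega_t=\frac{\Omega_t}8,\quad \mu=\frac{\bar a_TY_T\omega_T}{12},\quad d_t=\Big\lfloor\Big(\frac{M_{t+1}\omega_t}{3a}\Big)^2\Big\rfloor\ \ (t<T).
\end{equation}
We build two families of instances, one for each part of Theorem~\ref{th:lower}. Let $n$ be the largest odd integer with
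\begin{equation}\label{nchoice}
n\le\sqrt{\eta^5L_{f_T}\omega_T^2/(2a)}\quad\text{in family (a)},\qquad n\le\eta^2\mu/a\quad\text{in family (b)}.
\end{equation}
Choose $\epsilon_0$ so small that, for $\epsilon\le\epsilon_0$,
\begin{equation}\label{small}
n\ge3,\qquad d_t\ge50\ \ (t<T),\qquad 2a\le\eta L_{f_t}\omega_t^2,\qquad 6a\le\bar a_tY_t\omega_t\ \ (t\le T).
\end{equation}

In the scenario tree, a node $\nu$ of stage $t<T$ has $d_t$ equally likely children $\nu j$, $j=1,\dots,d_t$. Its decision contains a block $p\in[-1,1]^{d_t}$, and child $j$ depends on this decision only through $u=p_j$. Every nonroot node has variables $q\in[-1,1]$ and $s\in[0,2]$, with the two linking constraints
\begin{equation}\label{link}
\frac{2a}{Y_t}\big(\pm(q-u)-s\big)\le0.
\end{equation}
The decisions and costs are as follows. In each case $X_t$ is defined by the stated ranges of the variables.
\begin{itemize}
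\item \textbf{First stage.} The decision is $x_1=\omega_1p/\sqrt{d_1}$. The cost is zero and the constraint is $0\le0$.
\item \textbf{Intermediate stages.} The decision is $x_t=\omega_t(p/\sqrt{d_t},q,s)$. Let $\mathcal C_t$ be a group from Lemma~\ref{le:code} with $d=d_t$. Let $D_t(p,q)$ be the distance from $(p,q)$ to the convex hull of $\mathcal C_t$ in the norm $(\|p\|^2/d_t+q^2)^{1/2}$. The cost is $as+(a/\eta)D_t(p,q)^2$.
\item \textbf{Last stage, family (a).} A leaf $\nu$ carries an orthogonal matrix $U_\nu$. The decision is $x_T=\omega_T(q,s,z)$ with $z\in\mathcal Z$. The cost is $as+\frac18L_{f_T}\omega_T^2\|r_{U_\nu}(z,q)\|^2$.
\item \textbf{Last stage, family (b).} The decision is $x_T=\omega_T(q,s,z,\rho,\theta)$ with $z\in\mathcal Z$, $\rho\in\R^n$ and $\|\rho\|\le\theta\le2$. The cost is $as+\mu\theta$. The matrix $U_\nu$ enters through $2n$ further constraints,
\begin{equation}\label{wirecon}
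\frac{2\mu}{Y_T}\big(\pm r_{U_\nu}(z,q)-\rho\big)\le0.
\end{equation}
\end{itemize}

\begin{lemma}\label{le:member}
For any orthogonal matrices $U_\nu$, these problems belong to $\mathcal P$.
\end{lemma}
\begin{proof}
On $X_t$ we have $\|x_t\|^2\le14\omega_t^2$, so the diameter is at most $8\omega_t=\Omega_t$. The squared distance to a convex set is convex and $2$-smooth. An intermediate cost is therefore $2a/(\eta\omega_t^2)$-smooth in $x_t$, which suffices by \eqref{small}. The leaf cost is $L_{f_T}$-smooth in family (a), since $r_U$ has norm at most $2$. In family (b) it is linear.

The matrix $B_t$ has two nonzero entries, and
\[
\|B_t\|=\frac{2\sqrt2\,a\sqrt{d_{t-1}}}{Y_t\omega_{t-1}}\le\frac{2\sqrt2}3\,\frac{M_t}{Y_t}\le L_{B_t}.
\]
The rows of $A_t$ in \eqref{link} have norm $2\sqrt2\,a/(Y_t\omega_t)\le\bar a_t/2$. Since $\|r-\rho\|^2+\|r+\rho\|^2=2\|r\|^2+2\|\rho\|^2$, the rows in \eqref{wirecon} have norm at most $2\sqrt8\,\mu/(Y_T\omega_T)\le\bar a_T/2$. Thus $\|A_t\|\le\bar a_t$. Every subproblem is feasible: take $s=2$ and, where present, $\rho=|r_U|$ and $\theta=2$.

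It remains to bound the multipliers. At the root, take $y^*=0$. At any other node, eliminating $s,\rho,\theta$ leaves the minimization of $\psi+a|q-u|+\mu\|r_U\|$ over a compact convex set, with $\psi$ continuous and convex. The last term is present only at the leaves of family (b). By the minimax theorem there are $\lambda,\lambda'$ with $|\lambda|\le a$ and $\|\lambda'\|\le\mu$ such that $\psi+\lambda(q-u)+\ip{\lambda',r_U}$ has the same minimum. Give \eqref{link} the multipliers $\frac{Y_t}{2a}[\pm\lambda]_+$, and give \eqref{wirecon} the multipliers $\frac{Y_T}{2\mu}[\pm\lambda']_+$. Their joint norm is at most $Y_t$. The Lagrangian equals
\[
\psi+\lambda(q-u)+\ip{\lambda',r_U}+(a-|\lambda|)s+\big(\mu\theta-\ip{|\lambda'|,\rho}\big).
\]
The last two terms are nonnegative on $X_t$ and vanish at $s=\theta=0$, $\rho=0$. This proves Assumption~\ref{ass}(iii).
\end{proof}

\begin{remark}
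The instances also meet the further assumptions of \cite{ZGSD} after a trivial padding. Add a coordinate $x^\circ$ fixed at zero and the row $\bar a_tx^\circ\le0$. Then $\|A_t\|=\bar a_t$, so revealing this norm gives no information. The cost gradients are bounded independently of $\epsilon$, and the multiplier of least norm is a measurable selection. Each $X_t$ is a product of boxes, balls and truncated second-order cones, so projections take linear time.
\end{remark}

We now choose the matrices at random. A \emph{labeling} assigns a sign $\sigma_\nu$ to each nonroot node. It is \emph{admissible} if $((\sigma_{\nu j})_j,\sigma_\nu)\in\mathcal C_t$ at every node $\nu$ of every stage $2\le t\le T-1$. Admissible labelings form a finite group. Draw $\sigma$ uniformly from this group. Given $\sigma$, draw $U_\nu\sim\mathcal H_{\sigma_\nu}$ independently at the leaves.

\subsection{Analysis of the Hard Instances}

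Write $V_\nu(u)$, $u\in[-1,1]$, for the value function of a nonroot node. The first lemma shows that this function favors $u=\sigma_\nu$.

\begin{lemma}\label{le:growth}
For every node $\nu$ of stage $t\ge2$ there are random numbers $C_\nu$ and $e_\nu\ge0$, with $\E[e_\nu]\le(T-t+5)\eta$, such that
\begin{equation}\label{growth}
V_\nu(\sigma_\nu)\le C_\nu,\qquad V_\nu(u)\ge C_\nu+a\big(\delta^{T-t}|u-\sigma_\nu|-e_\nu\big)\quad\forall u\in[-1,1].
\end{equation}
\end{lemma}
\begin{proof}
At a leaf, $V_\nu(u)=\min_{|q|\le1}\{a|q-u|+W(q)\}$. Here $W(q)$ is the minimum over $z\in\mathcal Z$ of $\frac18L_{f_T}\omega_T^2\|r_{U_\nu}\|^2$ in family (a), and of $\mu\|r_{U_\nu}\|$ in family (b). Put $C_\nu=V_\nu(\sigma_\nu)$. Suppose that \eqref{good} holds. Then $W(\sigma_\nu)=0$ and $C_\nu=0$. By \eqref{nchoice} and $\kappa^2=\eta^2/n$,
\[
W(q)\ge\frac a{4\eta}|q-\sigma_\nu|^2\ge a(|q-\sigma_\nu|-\eta)\quad\text{in family (a)},\qquad W(q)\ge a|q-\sigma_\nu|\quad\text{in family (b)}.
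\]
The triangle inequality gives \eqref{growth} with $e_\nu=\eta$. If \eqref{good} fails, then \eqref{growth} holds with $e_\nu=4$, because $V_\nu$ is $a$-Lipschitz. By Lemma~\ref{le:wire}, $\E[e_\nu]\le5\eta$.

At an intermediate node,
\begin{equation}\label{recursion}
V_\nu(u)=\min_{p,q}\Big\{a|q-u|+\frac a\eta D_t(p,q)^2+\frac1{d_t}\sum_jV_{\nu j}(p_j)\Big\}.
\end{equation}
Let $C_\nu$ and $\bar e$ be the averages of $C_{\nu j}$ and $e_{\nu j}$ over $j$, and let $c=(\sigma_{\nu j})_j$. The choice $(p,q)=(c,\sigma_\nu)\in\mathcal C_t$ shows that $V_\nu(\sigma_\nu)\le C_\nu$. Consider the affine function
\[
\chi(p,q)=\frac1{d_t}\sum_j(1-c_jp_j)-\delta(1-\sigma_\nu q).
\]
If $(p,q)\in\mathcal C_t$, then $(cp,\sigma_\nu q)\in\mathcal C_t$, so $\chi(p,q)\ge0$ by Lemma~\ref{le:code}(a). Hence $\chi\ge0$ on the convex hull of $\mathcal C_t$. The function $\chi$ is $2$-Lipschitz in the norm that defines $D_t$, so $\chi\ge-2D_t$ everywhere. On the box this says
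\[
\frac1{d_t}\sum_j|p_j-c_j|\ge\delta|q-\sigma_\nu|-2D_t(p,q).
\]
By the induction hypothesis, the objective in \eqref{recursion} is thus at least
\[
C_\nu+a\big(|q-u|+\delta^{T-t}|q-\sigma_\nu|+D_t^2/\eta-2D_t-\bar e\big).
\]
Since $D_t^2/\eta-2D_t\ge-\eta$, we obtain \eqref{growth} with $e_\nu=\bar e+\eta$.
\end{proof}

The second lemma shows that the sign of a node can be flipped without changing a small set of leaves. Put $m_T=1$ and $m_t=\delta d_tm_{t+1}$ for $2\le t<T$.

\begin{lemma}\label{le:secret}
Let $\nu$ be a node of stage $t\ge2$, and let $S$ be a set of fewer than $m_t$ leaves of its subtree. Then this subtree has an admissible labeling that equals $-1$ at $\nu$ and $+1$ on $S$.
\end{lemma}
\begin{proof}
For $t=T$ the set $S$ is empty. For $t<T$, fewer than $\delta d_t$ children have $m_{t+1}$ or more elements of $S$ in their subtrees. By Lemma~\ref{le:code}(b), some $(c,-1)\in\mathcal C_t$ has $c_j=1$ at all those children. If $c_j=1$, label the whole subtree of child $j$ with $+1$. If $c_j=-1$, label it by the induction hypothesis.
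\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Run the method on the random instance, and write its output as $\hat x=\omega_1\hat p/\sqrt{d_1}$. Denote the stage-two nodes by $j=1,\dots,d_1$.

\emph{The output must correlate with the signs.} We have $F(\hat x)=d_1^{-1}\sum_jV_j(\hat p_j)$ and $F^*\le d_1^{-1}\sum_jV_j(\sigma_j)$. Lemma~\ref{le:growth} gives $\E[e_j]\le(T+3)\eta=\gamma/4$ and
\[
\epsilon\ge\E[F(\hat x)-F^*]\ge a\gamma\Big(\frac1{d_1}\sum_j\E|\hat p_j-\sigma_j|-\frac14\Big).
\]
As $a\gamma=4\epsilon$,
\begin{equation}\label{correlate}
\sum_j\E|\hat p_j-\sigma_j|\le d_1/2.
\end{equation}

\emph{Reduction to reading leaf signs.} Only the leaf costs in family (a), and only the leaf matrices $A_T$ in family (b), depend on the random choices. Give all other data to the method, and let $\mathcal N$ count its queries to these hidden data. A gradient query at leaf $\nu$ can be answered from the two products $U_\nu z$ and $U_\nu^\top r_{U_\nu}(z,q)$. A product query needs one product with $U_\nu$ or $U_\nu^\top$.

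Consider the following simulation. At each leaf, it answers the first $(n-1)/2$ queries by sampling from the conditional laws of Lemma~\ref{le:haar}, without looking at $\sigma$. If the leaf is queried again, it \emph{reads} $\sigma_\nu$, draws $U_\nu$ from $\mathcal H_{\sigma_\nu}$ conditioned on the products already sampled, and uses this matrix from then on. The matrices are independent given $\sigma$, and each answer involves only one of them. They therefore stay independent given $\sigma$ and the past. So the labeling, the queries and the output have the same joint law in the simulation as in the true run. If $S$ is the set of leaves that are read, then
\begin{equation}\label{readcost}
\mathcal N\ge n|S|/2.
\end{equation}

\emph{Many signs must be read.} Fix the seeds of the method and of the simulation, which are independent of $\sigma$. The run is now determined by the signs it reads. If it reads $S$ on the labeling $\sigma$, then the labelings that produce the same run form the coset $\sigma\Sigma_S$. Here $\Sigma_S$ is the group of admissible labelings equal to $+1$ on $S$. Conditionally on the run, the labeling is uniform on this coset, and $S$ and $\hat p$ are fixed.

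Call a stage-two node $j$ \emph{unresolved} if its subtree contains fewer than $m_2$ elements of $S$. For such a node, extend the labeling of Lemma~\ref{le:secret} by $+1$ outside the subtree. This gives an element of $\Sigma_S$ that equals $-1$ at $j$. Thus $\sigma_j$ is conditionally uniform on $\{\pm1\}$, and $|\hat p_j-\sigma_j|$ has conditional mean $1$. By \eqref{correlate}, the expected number of unresolved nodes is at most $d_1/2$. Hence $\E|S|\ge m_2d_1/2$, and \eqref{readcost} yields
\[
\E[\mathcal N]\ge\frac{n\,m_2d_1}4=\frac{\gamma n}4\prod_{t=1}^{T-1}d_t.
\]

\emph{Substituting the parameters.} By \eqref{lbparam} and \eqref{small}, $d_t\ge\frac12\big(\gamma M_{t+1}\Omega_t/(96\epsilon)\big)^2$, and $n$ is at least half of its bound in \eqref{nchoice}. That bound equals $\sqrt{L_{f_T}\Omega_T^2/\epsilon}$ in family (a), and $\bar a_TY_T\Omega_T/\epsilon$ in family (b), times a positive factor that depends only on $T$. The asserted inequalities therefore hold on average over the random instance. By Lemma~\ref{le:member}, each of them holds for some problem in $\mathcal P$.
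\end{proof}

\begin{remark}
In family (b) the costs are fully known to the method. Part (b) therefore also applies to methods, such as DSA, that use exact proximal mappings of the stage costs. For $T=2$, the theorem shows that two-stage problems already require $\Omega(\epsilon^{-5/2})$ gradients and $\Omega(\epsilon^{-3})$ products, although $O(\epsilon^{-2})$ scenarios suffice.
\end{remark}

\section{Conclusions}\label{sec:conc}

For fixed $T$, multi-stage stochastic optimization with smooth convex costs and linear linking constraints has gradient complexity $\Theta(\epsilon^{-(2T-3/2)})$ and matrix--vector complexity $\Theta(\epsilon^{-(2T-1)})$. DSS attains both orders at once, with memory linear in $T$, and it keeps these rates for nonlinear convex linking constraints. The lower bounds concern guarantees that are uniform in the dimension: our instances have dimension of order $\epsilon^{-2}$, and they do not exclude faster methods in fixed dimension. The factors that depend on $T$ in the upper and lower bounds do not match. We have not tested DSS numerically. Its savings should matter most when gradients are much more expensive than products with the constraint matrices.

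\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{le:haar}}\label{app:haar}
\begin{proof}
We maintain the following invariant. After $l$ products, the answers determine a subspace $E$ with $\dim E\le l$ and the restriction of $U$ to $E$. Conditionally on the past, $U$ is uniform among the orthogonal extensions of this restriction that have determinant $\sigma$. Equivalently, $U$ has the law of $U_0H$, where $U_0$ is any such extension, and $H$ is the identity on $E$ and Haar distributed on $SO(E^\perp)$. Initially this holds with $E=\{0\}$.

Let $l\le n-2$, and consider a query $Uy$. The image of the component of $y$ in $E$ is already known. We may therefore assume that $y$ is a unit vector in $E^\perp$. Since $\dim E^\perp\ge2$, the group $SO(E^\perp)$ acts transitively on the unit sphere of $E^\perp$. So $Uy$ is uniform on the unit sphere of $(UE)^\perp$, whatever $\sigma$ is. Given this answer, $H$ is uniform on a coset of the stabilizer of $y$. This is the invariant for $E+\R y$.

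The invariant for $(U,E)$ is equivalent to the invariant for $(U^\top,UE)$. A query $U^\top y$ is therefore handled in the same way.
\end{proof}

\subsection{Proof of Lemma~\ref{le:code}}\label{app:code}
\begin{proof}
Work over $\mathbb F_2$. Draw $H\in\mathbb F_2^{\lfloor d/2\rfloor\times d}$ and $g\in\mathbb F_2^d$ independently and uniformly. Call a vector \emph{light} if it has at most $\delta d$ nonzero entries. The binary entropy of $1/10$ is below $0.47$, so there are at most $2^{0.47d}$ light vectors.

The probability that $\ker H$ contains a nonzero light vector is at most $2^{0.47d-\lfloor d/2\rfloor}$. The probability that $g$ is the sum of a light vector and an element of the row space of $H$ is at most $2^{0.47d-d/2}$. These add up to at most $(1+\sqrt2)\,2^{-0.03d}$, which is less than $1$ for $d\ge50$. Fix $H$ and $g$ for which neither event occurs, and let
\[
\mathcal C=\big\{\big(((-1)^{b_j})_{j\le d},\,(-1)^{g^\top b}\big):\ b\in\ker H\big\}.
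\]
If $b\in\ker H$ and $g^\top b=1$, then $b\ne0$, so $b$ is not light. This proves (a).

Suppose that (b) fails for an index set $S$. Then $g$ annihilates $\{b\in\ker H:b_j=0\text{ for }j\in S\}$. The annihilator of this subspace is the sum of the row space of $H$ and the space of vectors supported on $S$. Vectors supported on $S$ are light, which contradicts the choice of $g$.
\end{proof}

\end{document}
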